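# The Cost of Anomalies in the Degrees of Inferability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fortnow et al. showed that a behaviourally correct (BC) learner with a 1-generic oracle needs only finitely many queries per function. We determine how far this extends to learners whose programs may have a bounded number of anomalies. Suppose $A\not\le_T K$ and $\emptyset''\not\le_T B\oplus K$. Then some class is learnable by a team of $a$ machines with oracle $A$ and $m$ anomalies, but not by fewer than $a(m+1)$ machines making finitely many queries to $B$, whatever fixed number of anomalies they are allowed. The bound is exact when $A=B$ is 1-generic. We also prove the conjecture of Fortnow et al. that $BC^n$ and $BC$ have the same trivial oracles. It follows that, for $n\ge1$, finitely many queries to $A$ suffice for $BC^n$-inference iff $A$ is trivial or $\emptyset''\le_T A\oplus K$.

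## 1 Introduction

A learner with an oracle may consult it forever, or may at some point have asked all it needs to. Fortnow et al. [FGJ+94] studied both kinds of learner and found that a 1-generic oracle gives them the same power. This fact is central to their paper. It explains why a 1-generic set below $K$ is of no use to a learner, and it enters their description of the oracles that BC-infer all recursive functions with finitely many queries.

Now allow each program that the learner outputs to fail on $n$ inputs. Fortnow et al. remarked that their argument about generic oracles did not appear to cover BC-inference with such anomalies. They conjectured that the useless oracles are nevertheless the same.

We show that the conjecture is true, but that the statement about finitely many queries is false. Once one anomaly is allowed, finitely many queries suffice only at the two extremes: either the oracle is useless, or finitely many queries to it already allow every recursive function to be inferred.

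Our main result measures the failure. For a 1-generic oracle at neither extreme, it takes exactly $m+1$ machines with finitely many queries to replace one machine with $m$ anomalies. Granting those machines a larger fixed number of anomalies does not reduce their number.

## 2 Definitions and Notation

### 2.1 Standard Definitions

**Notation 2.1** $\varphi_e$ is the partial recursive function computed by program $e$. Its running time is $\Phi_e$, with $\Phi_e(x)=\infty$ if $\varphi_e(x)$ diverges. $K$ is the halting problem and $REC$ is the class of recursive functions. The set $TOT=\{e:\varphi_e\text{ is total}\}$ is Turing equivalent to $\emptyset''$, and its complement is r.e. in $K$.

**Notation 2.2** We write $\sigma\preceq\alpha$ if the string $\sigma$ is a prefix of the string, function or set $\alpha$. The prefix of $f$ of length $s$ is $f[s]$.

**Notation 2.3** For an oracle machine $N$ and $\tau\in\{0,1\}^*$, the computation $N^\tau(\sigma)$ has its queries answered by $\tau$. It *overflows* if it queries a number $\ge|\tau|$, and then it has no output.

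**Definition 2.4** $G$ is *1-generic* if, for each r.e. $W\subseteq\{0,1\}^*$, some prefix of $G$ either lies in $W$ or has no extension in $W$. As in [FGJ+94], $\mathcal G(A)$ means that $A$ is recursive or is Turing equivalent to a 1-generic set $G\le_T K$.

For other notions of recursion theory see [Soa87].

### 2.2 Definitions from Inductive Inference

**Definition 2.5** Program $e$ is *wrong at $x$* about a string or function $\alpha$ if $x\in dom(\alpha)$ and $\varphi_e(x){\downarrow}\ne\alpha(x)$. An *anomaly* of $e$ for a function $f$ is an input at which $e$ is wrong or diverges. When $f$ is understood we put
$$err(e)=|\{x:\varphi_e(x){\downarrow}\ne f(x)\}|,\qquad err_s(e)=|\{x<s:\Phi_e(x)\le s\wedge\varphi_e(x)\ne f(x)\}|.$$
The second number can be computed from $e$ and $f[s]$.

**Definition 2.6** A learner is an oracle machine that maps strings to programs and is total with every oracle. The programs have no oracle. $M^A$ *$BC^n$-identifies* $f$ if $M^A(f[s])$ has at most $n$ anomalies for almost all $s$ (see [CS83]).

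A class $S\subseteq REC$ is in $BC^n[A]$ if some $M^A$ $BC^n$-identifies each $f\in S$. It is in $BC^n[A*]$ if, in addition, $M^A$ queries only finitely many numbers on the prefixes of each $f\in S$. We omit the superscript if $n=0$, and the oracle if it is empty.

**Definition 2.7** Let $1\le a\le b$. $S\in[a,b]BC^n[A]$ if there are $b$ learners such that each $f\in S$ is $BC^n$-identified, with oracle $A$, by at least $a$ of them. For $[a,b]BC^n[A*]$, a member of the team counts as successful on $f$ if it identifies $f$ and queries only finitely many numbers on $f$. Nothing is required of the other members.

**Definition 2.8** For a string $\sigma$ and a finite set $E$ of programs, $AM(\sigma,E)$ is the following program. On $x<|\sigma|$ it outputs $\sigma(x)$. On other $x$ it runs all members of $E$ and outputs the first value obtained.

We use four results of [FGJ+94], listed with their numbers in that paper.

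**Fact 2.9**

i. *(Lemma 4.20) If $G$ is 1-generic then $BC[G]=BC[G*]$.*

ii. *(Theorem 5.8) If $\emptyset''\le_T B\oplus K$ then $REC\in BC[B*]$.*

iii. *(Theorem 6.46.iv) $[a,b]BC^n[A*]=[a,b]BC^n$ iff $A\le_T K$.*

iv. *(Theorem 6.3 with Fact 6.43) If $[a,b]BC^n[A]=[a,b]BC^n$ then $\mathcal G(A)$.*

## 3 Technical Summary

We consider three questions.

1) When are $BC^n$-degrees trivial?

   a) $BC^n[A]=BC^n$ iff $\mathcal G(A)$.

   b) $[a,b]BC^n[A]=[a,b]BC^n$ iff $\mathcal G(A)$.

2) How many machines replace infinitely many queries?

   a) Let $A\not\le_T K$ and $\emptyset''\not\le_T B\oplus K$. If $[1,a]BC^m[A]\subseteq[1,b]BC^n[B*]$ then $b\ge a(m+1)$.

   b) If $G$ is 1-generic then $[1,a]BC^m[G]\subseteq[1,a(m+1)]BC[G*]$.

3) When do finitely many queries suffice?

   For $n\ge1$, $BC^n[A]=BC^n[A*]$ iff $\mathcal G(A)$ or $\emptyset''\le_T A\oplus K$. The same holds for $[1,a]BC^n$.

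For inference without anomalies, the trivial oracles were found in [GP89, SS91, FGJ+94, KS93]. In item 1 the necessity of $\mathcal G(A)$ is Fact 2.9.iv, and the sufficiency is new. This settles conjectures ii and iii of [FGJ+94, Section 7], where we read the last term of iii as $BC^n$. We know of no earlier solution.

Item 2a is the main result. The closest lower bound we know is [FGJ+94, Theorem 6.45.v], which says that $REC\notin[1,b]BC^n[B*]$ unless $\emptyset''\le_T B\oplus K$. That statement follows from 2a by taking $a>b$. Kinber [Kin90] proved lower bounds for a constant number of queries.

Daley [Dal83] studied the tradeoff between team size and anomalies for BC without oracles. Item 2b combines his error correction with Fact 2.9.i. In Daley's setting $a$ machines trivially suffice once $n\ge m$, whereas the bound in 2a does not depend on $n$.

Sections 4, 5 and 6 treat the three questions in order.

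## 4 When are $BC^n$-Degrees Trivial?

**Theorem 4.1** *For all $n$, all $1\le a\le b$ and all $A$, $[a,b]BC^n[A]=[a,b]BC^n$ iff $\mathcal G(A)$.*

Amalgamating many programs with $n$ errors each can produce far more than $n$ errors. We therefore give each program a credit, which will be the number of errors it has already been seen to make. We follow a program only if its disagreement with our own earlier values is within its credit.

**Definition 4.2** Let $\sigma$ be a string of length $s$, let $E$ be a finite set of programs, and let $c:E\to\mathbb N$. The program $CAM(\sigma,E,c)$ computes the following partial function $\psi$. For $x<s$, $\psi(x)=\sigma(x)$. For $x\ge s$, first compute $\psi$ below $x$. Then search for $e\in E$ such that $\varphi_e$ converges on $[s,x]$ and differs from $\psi$ at no more than $c(e)$ points of $[s,x)$. For the first $e$ found, let $\psi(x)=\varphi_e(x)$.

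**Lemma 4.3** *Let $\sigma=f[s]$ and $d\in\mathbb N$. For $e\in E$ let $w(e)$ be the number of $x\ge s$ at which $e$ is wrong about $f$. Assume the following.*

i. *Every $e\in E$ has $w(e)=0$ or $c(e)+w(e)\le d$.*

ii. *Some $e^*\in E$ has $c(e^*)=d$ and $\varphi_{e^*}(x)=f(x)$ for all $x\ge s$.*

*Then $CAM(\sigma,E,c)$ is total and has at most $d$ anomalies for $f$.*

**Proof:** Suppose that $x\ge s$ and that $\psi$ is defined below $x$ with at most $d$ errors. Then $e^*$ qualifies in the search at $x$, so some $e$ is found. If $w(e)=0$, no new error is made. Otherwise, on $[s,x]$, the function $\psi$ differs from $\varphi_e$ at no more than $c(e)$ points, and $\varphi_e$ differs from $f$ at no more than $d-c(e)$ points. In both cases $\psi$ has at most $d$ errors below $x+1$. The lemma follows by induction. ∎

**Proof:** (of Theorem 4.1.)

By Fact 2.9.iv it remains to show that $\mathcal G(A)$ implies equality. The members of a team can be treated separately. So it suffices to prove $BC^n[G]\subseteq BC^n$ for a 1-generic $G\le_T K$.

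Let $M$ be a learner, and let $(G_s)$ be a recursive approximation to $G$.

INFERENCE-ALGORITHM (input $f[s]$)

1) For $k\le s$, let $V(k,s)$ be the set of outputs $M^\tau(f[j])$ obtained within $s$ steps, where $k\le j\le s$, $G_s[k]\preceq\tau$ and $|\tau|\le s$.

2) For each $k\le s$, put into $E_s$ those members of $V(k,s)$ at which $err_s$ attains its maximum over $V(k,s)$, provided this maximum is at most $n$.

3) Output $CAM(f[s],E_s,err_s)$.

END OF INFERENCE-ALGORITHM

Suppose that $M^G$ $BC^n$-identifies $f\in REC$. Let
$$d=\limsup_j err(M^G(f[j]))\le n,$$
and choose $j_0$ such that $err(M^G(f[j]))\le d$ for all $j\ge j_0$. Let $V(k)$ be the set of all outputs $M^\tau(f[j])$ with $j\ge k$ and $G[k]\preceq\tau$.

The set of $\tau$ such that $err(M^\tau(f[j]))>d$ for some $j\ge j_0$ is r.e. and contains no prefix of $G$. By genericity there is $k^*\ge j_0$ such that $err(e)\le d$ for all $e\in V(k^*)$. By the choice of $d$ there is $e^*\in V(k^*)$ with $err(e^*)=d$ and at most $n$ anomalies.

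For large $s$ we have $G_s[k^*]=G[k^*]$. Hence $V(k,s)\subseteq V(\min(k,k^*))$ for every $k\le s$. Also, for $k\le k^*$, each member of $V(k)$ belongs to $V(k,s)$ for almost all $s$. We verify the hypotheses of Lemma 4.3 for large $s$.

A program $e$ contributed by some $k\ge k^*$ satisfies $err_s(e)+w(e)\le err(e)\le d$.

For each of the finitely many $k<k^*$, let $d_k$ be the supremum of $err$ on $V(k)$. If $d_k>n$, then $k$ eventually contributes nothing. If $d_k\le n$, then eventually each $e$ contributed by $k$ has $err_s(e)=d_k\ge err(e)$, so $w(e)=0$.

Finally, for large $s$ all anomalies of $e^*$ lie below $s$, and $err_s(e^*)=d$ is the maximum over $V(k^*,s)$. So $e^*\in E_s$ satisfies hypothesis ii.

Thus almost all outputs have at most $d\le n$ anomalies. ∎

## 5 How Many Machines Replace Infinitely Many Queries?

**Theorem 5.1** *Let $A\not\le_T K$, $a\ge1$ and $m\ge0$. There is a class $S\in[1,a]BC^m[A]$ such that, for all $B$, all $n$ and all $b$ with $1\le b<a(m+1)$,*
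$$S\in[1,b]BC^n[B*]\quad\text{iff}\quad\emptyset''\le_T B\oplus K.$$

Section 5.1 shows that the number $a(m+1)$ cannot be raised. The remaining subsections prove the theorem.

The proof uses several earlier ideas. Changing a value after a guess has converged on it is the diagonalization of Case and Smith [CS83]. Using $K$ to extract information about $A$ from a diagonalization that stalls comes from [FGJ+94, Lemma 4.14]. Forcing ever larger queries comes from [FGJ+94, Theorem 5.8]. Claim 1 below is in the style of Jockusch [Joc72].

### 5.1 The Upper Bound

The next lemma relativizes a result of Daley [Dal83]. We include the short proof.

**Lemma 5.2** *For all $A$ and $m$, $BC^m[A]\subseteq[1,m+1]BC[A]$.*

**Proof:** Let $M$ be a learner and write $e_j=M^A(f[j])$. We use one machine for each $d\le m$. On $f[s]$ it finds the least $k\le s+1$ such that $err_s(e_j)\le d$ whenever $k\le j\le s$. It then outputs
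$$AM(f[s],\{e_j:k\le j\le s\wedge err_s(e_j)=d\}).$$

Suppose that $M^A$ $BC^m$-identifies $f$, and let $d=\limsup_j err(e_j)$. For large $s$, the number $k$ is the least one such that $err(e_j)\le d$ for all $j\ge k$. Then no amalgamated program is wrong at any $x\ge s$. Some fixed $e_j$ with $j\ge k$ has $err(e_j)=d$ and finitely many anomalies. For large $s$ it is among the amalgamated programs and converges on all $x\ge s$. So machine $d$ BC-identifies $f$. ∎

**Corollary 5.3** *If $G$ is 1-generic then $[1,a]BC^m[G]\subseteq[1,a(m+1)]BC[G*]$.*

**Proof:** Apply Lemma 5.2 to each member of the team, and Fact 2.9.i to each resulting machine. ∎

### 5.2 The Class $S$

Fix $A$, $a$ and $m$. The functions in $S$ will recommend programs for themselves, and the oracle says which recommendations to believe.

**Definition 5.4** An entry $2\langle u,\eta,e\rangle+1$ of a string or function, where $\eta\in\{0,1\}^*$, *announces* the program $e$ *to* $u$ *with key* $\eta$. Even entries announce nothing.

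For $u<a$ let $M_u^A(\sigma)=AM(\sigma,E)$. Here $E$ consists of the programs that are announced in $\sigma$ to $u$ with a key $\eta\preceq A$ and are not seen within $|\sigma|$ steps to be wrong about $\sigma$.

$S$ is the class of recursive functions that are $BC^m$-identified by at least one of $M_0^A,\dots,M_{a-1}^A$.

By definition $S\in[1,a]BC^m[A]$. We will assemble members of $S$ from finite pieces that mislead $M_u$ only slightly, whatever the oracle is.

**Definition 5.5** The part of a string $\alpha$ on an interval $[y,z)$ is a *$(u,v)$-block* if the following hold.

B1) Nothing is announced in $[y,z)$ to a number greater than $u$.

B2) Every program announced in $[y,z)$ diverges on all $x\ge z$.

B3) For every set $Z$ and every $s$ with $y\le s\le z$, consider the programs announced in $[y,s)$ to $u$ with a key that is a prefix of $Z$. There are at most $v$ numbers $x\in[s,z)$ at which one of these programs is wrong about $\alpha$.

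These conditions do not depend on the entries of $\alpha$ outside $[y,z)$.

### 5.3 Searching for Large Queries

Fix $n$ and learners $N_1,\dots,N_b$, where $b<a(m+1)$. For $r\le b+1$ write
$$r=u_r(m+1)+v_r,\qquad 0\le v_r\le m.$$
If $r\le b$ then $u_r<a$.

**Definition 5.6** A *request* is a pair $p=(I,\tau)$ with $I\subseteq\{1,\dots,b\}$ and $\tau\in\{0,1\}^*$. Requests are coded as numbers. A string $\alpha$ *answers* $p$ if, for some $j\in I$, $N_j^\tau$ overflows on a prefix of $\alpha$.

We define partial recursive functions $F_0,\dots,F_{b+1}$. The computation $F_r(p,\sigma)$ searches for an extension of $\sigma$ by a $(u_r,v_r)$-block that answers $p$.

The idea is that repeated use of $F_r$ will make $r$ of the learners ask infinitely many queries. The search $F_{r+1}$ does this while diagonalizing against the other $b-r$ learners, which can escape only by asking a larger query. When one of them does, we stop the diagonalization and keep the string built so far. That string costs one more anomaly.

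$F_0$ is nowhere defined. For $r\le b$ we obtain $F_{r+1}$ from $F_r$ as follows.

CONSTRUCTION OF $F_{r+1}((I,\tau),\sigma)$

Let $L=|I|(n+1)+1$. A *plan* is a list $((\eta_1,g_1),\dots,(\eta_L,g_L))$, where the $\eta_i$ are pairwise incomparable binary strings and the $g_i$ are programs.

For each plan we conduct an *experiment*. It has its own string variable $\alpha$, initially $\sigma$, and it consists of one *run of level $L$*, defined below. All experiments are dovetailed. At stage $t$ we also test, for $t$ steps each, whether the current strings of the first $t$ experiments answer $(I,\tau)$. If one does, we stop all experiments and output that string.

A run may return a *record*, which is a family $(\beta_j,c_j)_{j\in I}$ of strings and numbers. A run of level $0$ returns at once, with $\beta_j=\alpha$ and $c_j=0$ for all $j\in I$.

A run of level $i\ge1$ takes a fresh program $e$ whose values it may define. It appends to $\alpha$ an announcement of $e$ to $u_r$ with key $\eta_i$. It then performs rounds $k=0,1,2,\dots$, each consisting of four steps.

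1) Wait until $\varphi_{g_i}(k)$ converges. Look for the least request $p\le k$, not yet used by this run, such that $F_r(p,\alpha)$ halts within $\Phi_{g_i}(k)$ steps. If there is one, *use* it: replace $\alpha$ by $F_r(p,\alpha)$.

2) Call a run of level $i-1$. When it returns, keep its record.

3) Append $0$ to $\alpha$, and call the new position a *gap* of this run. Set $\varphi_e(x)=\alpha(x)$ for all $x<|\alpha|$ at which $\varphi_e$ is not yet defined.

4) Look for a kept record, a $j\in I$ with $c_j\le n$ in that record, and a gap $x$ of this run created after that record was received, such that $d=N_j^\tau(\beta_j)$ and $\varphi_d(x)$ both converge within $k$ steps. If these are found, set $\alpha(x)$ to an even number different from $\varphi_d(x)$, and return that record with $c_j$ increased by one.

END OF CONSTRUCTION

The fresh programs are supplied by the recursion theorem. On input $x$, the program of a run simulates the computation of $F_{r+1}((I,\tau),\sigma)$ until that run assigns a value to $x$. It diverges if this never happens.

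The positions appended during a run, including those appended by its subruns, form an interval. We call it the *territory* of the run. Within an experiment, different runs of the same level have disjoint territories.

**Lemma 5.7** *The following hold in every experiment.*

i. *The program of a run has no values beyond the run's territory. Inside the territory it is wrong about $\alpha$ at no more than one position, at any time.*

ii. *Suppose a run of level $i$ returns $(\beta_j,c_j)_{j\in I}$. Then $\sum_j c_j=i$ and each $c_j\le n+1$. At that moment each $\beta_j$ is a prefix of $\alpha$ and is at least as long as $\alpha$ was when the run began. If $c_j>0$, then $N_j^\tau(\beta_j)$ is a program that is wrong about $\alpha$ at $c_j$ or more positions.*

iii. *The run of level $L$ never returns.*

**Proof:** An entry of $\alpha$ is changed only if it is a gap, only by the run that created it, and only as that run returns.

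i) When a run defines values in step 3, all the subruns it has called have returned. So among these positions of its territory only its own gaps can still change, and at most one of them does.

ii) We use induction on $i$, the case $i=0$ being clear. From the moment a run receives a record until it returns, the string $\alpha$ of that moment is unchanged. The gap altered in step 4 lies beyond that string. Hence all the $\beta_j$ and all the errors counted earlier survive, and one new error is added.

iii) This follows from ii, since $L>|I|(n+1)$. ∎

**Lemma 5.8** *If $F_r(p,\sigma)$ is defined, then it answers $p$ and extends $\sigma$ by a $(u_r,v_r)$-block.*

**Proof:** We use induction on $r$. There is nothing to prove for $r=0$.

Let $\alpha=F_{r+1}(p,\sigma)$. It answers $p$ by construction. Its part beyond $\sigma$ consists of gaps, announcements made by runs, and disjoint $(u_r,v_r)$-blocks inserted in step 1. We show that this part is a $(u_r,v_r+1)$-block.

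Condition B1 is clear. Condition B2 holds by the induction hypothesis and because all runs have been stopped.

For B3, fix $Z$ and $s$. We count errors at positions $\ge s$ made by the relevant programs announced in $[|\sigma|,s)$. By B2, an inserted block contributes only if it contains both $s-1$ and $s$. So the inserted blocks contribute at most $v_r$ positions.

The keys of a plan are incomparable, so at most one level has a key that is a prefix of $Z$. At most one run of that level has both $s-1$ and $s$ in its territory. By Lemma 5.7.i, the runs therefore contribute at most one position.

If $v_r<m$, then $(u_r,v_r+1)=(u_{r+1},v_{r+1})$ and we are done. If $v_r=m$, then $(u_{r+1},v_{r+1})=(u_r+1,0)$. The block announces nothing to $u_r+1$, so it is also a $(u_r+1,0)$-block. ∎

### 5.4 The Searches Halt

Fix $B$. Call a request $(I,\tau)$ *$r$-good* if $|I|=b+1-r$ and $\tau\preceq B$.

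**Lemma 5.9** *Assume that $A\not\le_T K$, that $\emptyset''\not\le_T B\oplus K$, and that $N_1,\dots,N_b$ witness $S\in[1,b]BC^n[B*]$. Then $F_r(p,\sigma)$ is defined for all $r\le b+1$, all $r$-good $p$ and all $\sigma$.*

**Proof:** We use induction on $r$. There are no $0$-good requests. Assume the lemma for some $r\le b$. Suppose that $(I,\tau)$ is $(r+1)$-good and that $F_{r+1}((I,\tau),\sigma)$ diverges. All experiments mentioned below belong to this computation, so they are never stopped.

Call a list $\pi$ of $i\le L$ pairs *terminating* if, in every experiment whose plan begins with $\pi$, every run of level $i$ returns. This is a $\Pi_2$ property of $\pi$. The empty list is terminating.

We construct, one pair at a time, a terminating list of length $L$ whose keys are pairwise incomparable and are **not** prefixes of $A$. Such a list is a plan, so this contradicts Lemma 5.7.iii.

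Suppose that such a list $\pi$ of length $i-1$ has been constructed, where $1\le i\le L$. An *$(\eta,g)$-run* is a run of level $i$ in an experiment whose plan begins with $\pi,(\eta,g)$. Since $\pi$ is terminating, step 2 of such a run always finishes. We first choose $g$ and then $\eta$.

**Claim 1** There is $g\in TOT$ such that, for every $\eta$, every $(\eta,g)$-run that never returns uses every $r$-good request.

For any $g$, say that $p$ is *quick* in round $k$ of an $(\eta,g)$-run if the run begins round $k$, with a string $\alpha$, and $F_r(p,\alpha)$ halts in at most $\Phi_g(k)$ steps. If $\Phi_g(k)=\infty$, the last condition just says that it halts. Being quick is an r.e. event.

Call $g$ *certified* if there are an $\eta$, an $(\eta,g)$-run $R$, an $r$-good $p$ and a number $k_0$ such that

- $R$ begins round $k_0$,
- $R$ never returns, and
- $p$ is not quick in any round $k\ge k_0$ of $R$.

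The set of certified programs is r.e. in $B\oplus K$.

Every certified $g$ is in $TOT$. Otherwise $R$, which never returns, waits forever in step 1 of some round $k\ge k_0$, where $\Phi_g(k)=\infty$. By the induction hypothesis $F_r(p,\alpha)$ halts. So $p$ is quick in that round, contrary to the certificate.

If every member of $TOT$ were certified, then $TOT$ and its complement would both be r.e. in $B\oplus K$. This contradicts $\emptyset''\not\le_T B\oplus K$. So let $g\in TOT$ be uncertified.

An $(\eta,g)$-run that never returns performs all its rounds. Hence each $r$-good $p$ is quick in infinitely many of them. Each smaller request is used at most once, so $p$ is used. This proves Claim 1.

Fix this $g$. Choose $\nu\preceq A$ longer than all the keys in $\pi$. Every extension of $\nu$ is incomparable with those keys.

**Claim 2** If $\nu\preceq\eta\preceq A$, then the list $\pi,(\eta,g)$ is terminating.

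Suppose that some $(\eta,g)$-run $R$ never returns, and let $e$ be its program. The run $R$ performs all its rounds and changes none of its gaps, and the runs enclosing it never resume. Hence $f=\varphi_e$ is total, and the string $\alpha$ at the end of any step of $R$ is a prefix of $f$. We show that $f\in S$ and that no $N_j$ succeeds on $f$.

*The machine $M_{u_r}^A$ $BC^m$-identifies $f$.* Consider its output on $f[s]$ for large $s$. There are four kinds of announcements in $f$.

- Finitely many precede that of $R$. Those whose programs are somewhere wrong about $f$ are eventually discarded, and the others cause no errors.
- The announcement of $R$ has key $\eta\preceq A$, and its program computes $f$. So the output is total.
- The announcements of subruns of $R$, at any depth, have keys from $\pi$ and are ignored.
- All others lie in disjoint $(u_r,v_r)$-blocks inserted by $R$ or its subruns. By B2, at most one of these blocks matters on inputs $\ge s$. By B3, it causes at most $v_r\le m$ errors.

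Thus $f\in S$.

*No $N_j$ with $j\in I$ identifies $f$.* Each prefix of $f$ is eventually a permanent prefix of the experiment's string. Since the search diverges, $N_j^\tau$ overflows on no prefix of $f$. Therefore $N_j^B$ and $N_j^\tau$ agree on these prefixes.

The run $R$ receives infinitely many records. By Lemma 5.7.ii, their strings $\beta_j$ are prefixes of $f$ of unbounded length. If $c_j=n+1$ in a record, then $N_j^B(\beta_j)$ is wrong about $f$ at $n+1$ or more positions. If $c_j\le n$, then this program diverges on all the infinitely many later gaps of $R$, since step 4 never succeeds. In both cases it has more than $n$ anomalies.

*Every $N_j$ with $j\notin I$ queries infinitely many numbers on $f$.* Let $\tau\preceq\tau'\preceq B$. The request $(I\cup\{j\},\tau')$ is $r$-good, so $R$ uses it by Claim 1. By Lemma 5.8, some prefix of $f$ answers it. The learners in $I$ query only numbers below $|\tau|$ on $f$. So $N_j^B$ queries a number $\ge|\tau'|$, and $\tau'$ can be arbitrarily long.

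This contradicts the assumption on the team and proves Claim 2.

Now let
$$W=\{\eta\succeq\nu:\text{the list }\pi,(\eta,g)\text{ is not terminating}\}.$$
The set $W$ is r.e. in $K$, and by Claim 2 it contains no prefix of $A$.

Suppose $W$ contained every extension of $\nu$ that is not a prefix of $A$. Given $\eta$ with $\nu\preceq\eta\preceq A$, we could then find the next bit of $A$ by waiting for one of $\eta0,\eta1$ to appear in $W$. This would give $A\le_T K$.

Hence some $\eta\succeq\nu$ is neither in $W$ nor a prefix of $A$. The list $\pi,(\eta,g)$ is the required extension of $\pi$. ∎

**Proof:** (of Theorem 5.1.)

If $\emptyset''\le_T B\oplus K$, apply Fact 2.9.ii. Otherwise suppose that $S\in[1,b]BC^n[B*]$, and carry out the construction for a team that witnesses this. Any request $(\emptyset,\tau)$ with $\tau\preceq B$ is $(b+1)$-good. By Lemmas 5.9 and 5.8, some string answers it. But no string answers a request with $I=\emptyset$. ∎

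**Corollary 5.10** *Let $G$ be 1-generic with $G\not\le_T K$ and $\emptyset''\not\le_T G\oplus K$. For all $a,b\ge1$ and all $m,n$,*
$$[1,a]BC^m[G]\subseteq[1,b]BC^n[G*]\quad\text{iff}\quad b\ge a(m+1).$$

**Proof:** Combine Theorem 5.1 with Corollary 5.3. ∎

**Note 5.11** Every 2-generic set satisfies these hypotheses. This is the relativization to $K$ of the fact that a 1-generic set is nonrecursive and computes no nonrecursive r.e. set (see [Joc80]). For such a set $BC[G]=BC[G*]$, yet a single class in $BC^1[G]$ lies outside $BC^n[G*]$ for every $n$.

**Note 5.12** In Theorem 5.1 the hypothesis $A\not\le_T K$ cannot be weakened to "$A$ is nonrecursive". If $A\le_T K$ is 1-generic, then $BC^m[A]=BC^m$ by Theorem 4.1, so one machine with no queries suffices.

## 6 When Do Finitely Many Queries Suffice?

**Theorem 6.1** *For $n\ge1$, $a\ge1$ and every set $A$, the following are equivalent.*

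i. *$[1,a]BC^n[A]=[1,a]BC^n[A*]$.*

ii. *$\mathcal G(A)$ or $\emptyset''\le_T A\oplus K$.*

**Proof:** If $\mathcal G(A)$, then both sides of i equal $[1,a]BC^n$ by Theorem 4.1. If $\emptyset''\le_T A\oplus K$, then both contain every subclass of $REC$ by Fact 2.9.ii.

Conversely, assume i and $\emptyset''\not\le_T A\oplus K$. Since $a<a(n+1)$, Theorem 5.1 with $m=n$, $b=a$ and $B=A$ shows that $A\le_T K$. By Fact 2.9.iii, both sides of i then equal $[1,a]BC^n$. Fact 2.9.iv gives $\mathcal G(A)$. ∎

By [FGJ+94, Lemma 5.6], every $BC[B*]$ equals $BC[G]$ for some 1-generic $G$. With anomalies this fails for every $B$ between the extremes.

**Corollary 6.2** *Let $n\ge1$, $B\not\le_T K$ and $\emptyset''\not\le_T B\oplus K$. Then $BC^n[G]\ne BC^n[B*]$ for every 1-generic $G$.*

**Proof:** Suppose equality holds. Theorem 5.1 gives $G\le_T K$, so $BC^n[B*]=BC^n$ by Theorem 4.1. Then $B\le_T K$ by Fact 2.9.iii, a contradiction. ∎

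## 7 Conclusions and Open Problems

The table shows when an oracle $A$ is trivial and when finitely many queries to it are as good as infinitely many. The first row was known. The other rows are proved here, for $n\ge1$.

| | Trivial | Finitely many queries suffice |
|---|---|---|
| $BC$ | iff $\mathcal G(A)$ | for every 1-generic $A$, among others |
| $BC^n$ | iff $\mathcal G(A)$ | iff $\mathcal G(A)$ or $\emptyset''\le_T A\oplus K$ |
| $[1,a]BC^n$ | iff $\mathcal G(A)$ | iff $\mathcal G(A)$ or $\emptyset''\le_T A\oplus K$ |

By Theorem 4.1, the unknown entries $U_3(A)$ and $U_4(A)$ in the table of [FGJ+94] both equal $\mathcal G(A)$.

Two questions remain.

i. Suppose $A\le_T K$ and $\mathcal G(A)$ fails. For which $B$ is $BC^1[A]\subseteq BC^1[B*]$? We have settled this only for $B\le_T K$ and for $\emptyset''\le_T B\oplus K$.

ii. For which pairs $A,B$ satisfying $A\not\le_T K$ and $\emptyset''\not\le_T B\oplus K$ do $a(m+1)$ machines suffice? Corollary 5.10 shows that they do when $A=B$ is 1-generic.
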